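# IDENTIFICATION AND NONPARAMETRIC ESTIMATION OF MULTIDIMENSIONAL DIFFUSIONS SAMPLED AT FIRST EXIT TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion in $\mathbb R^d$, $d\ge2$, is recorded each time its displacement since the last record leaves a fixed convex window. We show that one window, of any size, determines the generator if it has enough edges, as a box does. For periodic coefficients, the law of the exit place and the mean exit time suffice. In that setting every convex window works in the plane. In higher dimensions it works for generic coefficients, and for coefficients known in a thin tube. For suitably curved windows we use these two moments to estimate the shape of the diffusion matrix, the normalized drift and the speed, at the rates $n^{-s/(2s+d)}$, $n^{-s/(2s+2+d)}$ and $n^{-s/(2s+4+d)}$. For balls we prove that these rates are minimax. Reversibility is never assumed.

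**AMS Subj. Classification:** 62M05, 62G20, 60J60, 35R30.

## 1. Introduction

This paper studies a multidimensional diffusion that is seen only when it has moved by a prescribed amount. Fix a bounded open convex set $U\ni0$, the *window*, and record the time and position at

$$\tau_0=0,\qquad \tau_{k+1}=\inf\{t>\tau_k: X_t-X_{\tau_k}\notin U\}.$$

The window does not shrink as the sample grows. We ask whether these records determine the generator, and how fast it can be estimated.

Inference from hitting times was studied by Genon-Catalot and Larédo [10]. Londoño [18] built recursive estimators for parametric scalar diffusions from the two expectations in Dynkin's formula

$$\mathcal Lf(x)=\lim_{U\downarrow\{0\}}\frac{\mathbf E_xf(X_{\tau_1})-f(x)}{\mathbf E_x\tau_1},\tag{1}$$

taken over fixed intervals. He split the generator into Feller's "road map" and "speed". He closed by asking for an extension to multidimensional state spaces, and for conditions under which such moments identify the process.

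Gobet and Stazhynski [13] treat multidimensional parametric models observed at stopping times, in the high frequency limit. For a fixed interval, Bal and Chou [4] study uniqueness. Newton and Vega Coso [19] obtain the sup-norm minimax rate $(\log n/n)^{s/(2s+5)}$ from independent exits with uniform starting points, again in dimension one. For sampling at a fixed time step, see Gobet, Hoffmann and Reiß [12] in dimension one, and Nickl [20] for a scalar diffusivity that is known near the boundary.

By the theorem of Blumenthal, Getoor and McKean [9], the collection of all hitting distributions determines a process up to a time change. Øksendal and Stroock [21] showed that exits from the centres of balls of *all* radii are enough. One-radius theorems, such as that of Hansen and Nadirashvili [15], concern an unknown function and a known operator. We know of no earlier result that recovers an unknown multidimensional generator from windows of one size.

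Our goal is to remove the limit from (1). This is impossible in dimension one (Section 5.3), but we show that it can be done in higher dimensions. We also find that the exit law responds to three parts of the generator with smoothing of order $0$, $1$ and $2$, which gives three different rates. In particular, the shape of the diffusion matrix is estimated at the rate of direct regression, however large the window is.

Several tools are borrowed. The use of edges is inspired by corner scattering [8] and by blow-up methods for non-scattering problems [22]. Oscillating boundary data come from boundary determination [17], and the passage from linear to nonlinear stability follows [24]. Recovering an operator from jets of its solutions appears in [5], and polynomially growing solutions of periodic equations in [3]. The estimator combines conditional least squares [16] with a one-step correction [6].

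Section 2 gives the hypotheses and the estimators. Identification, stability and rates are stated in Section 3, and a central limit theorem in Section 4. Section 5 contains examples. The proofs are in the appendices.

## 2. Construction of Estimators

Let $d\geq2$. Every elliptic diffusion generator can be written uniquely as

$$\mathcal L=c^{-1}L,\qquad L=a:\nabla^2+b\cdot\nabla,\qquad \operatorname{tr}a=d .$$

We call $L$ the road map and $c$ the speed, and put $\theta=(\theta^0,\theta^1,\theta^2)=(a,b,c)$. We fix an integer $\ell=\ell(d)$, large enough for the finitely many differentiations made in the proofs.

**Condition 1.** The coefficients are of class $C^\ell$, the matrix $a$ is symmetric and positive definite, and $c>0$.

Let $S=\partial U$, $Z_k=X_{\tau_k}-X_{\tau_{k-1}}\in S$ and $\varsigma_k=\tau_k-\tau_{k-1}$. The two moments in (1) amount to

$$K_\theta(x,\omega)\,dS(\omega)=\mathbf P^\theta_x(Z_1\in d\omega),\qquad m_\theta(x)=\mathbf E_x^\theta\tau_1 .$$

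The density $K_\theta$ exists by Lemma 2, and it depends only on $L$.

Call $p\in S$ an *edge point* if $U=\{\varphi_1>0,\varphi_2>0\}$ near $p$, where the $\varphi_i$ are $C^1$, vanish at $p$, and have independent gradients there. Let $N_p$ be the plane spanned by these gradients. The next two conditions are assumed only where stated.

**Condition 2.** Two positive definite quadratic forms that are proportional on every $N_p$ are proportional.

**Condition 3.** There are two points of $S$ with opposite normals, near which $S$ is $C^\infty$ with positive Gauss curvature.

Boxes satisfy Condition 2 and balls satisfy Condition 3. A ball with a cap removed satisfies both (Section 5).

For estimation we take $\mathbb Z^d$-periodic coefficients. Write $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $Y_k=X_{\tau_k}\bmod\mathbb Z^d$. Given $s_0,s_1,s_2\ge 4\ell+11d$ and $M$, let $\mathbb H(s,M)$ consist of the $\theta$ with

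$$\|\theta^j\|_{H^{s_j}(\mathbb T)}\le M\quad(j=0,1,2),\qquad a\ge M^{-1}I,\qquad c\ge M^{-1}.$$

This set is convex, and compact in $C^\ell$.

**Condition 4.** The parameter set $\mathbb H$ is a $C^\ell$-closed subset of $\mathbb H(s,M)$, and at least one of the following holds.

1. Condition 2 is satisfied.
2. $d=2$.
3. All members of $\mathbb H$ have the same $(a,b)$ on a connected open set $O\subset\mathbb R^d$ with $\operatorname{diam}O>\operatorname{diam}U$.

Let $E$ be the Hilbert space of periodic perturbations $\delta=(\alpha,\beta,\gamma)$, with $\alpha$ symmetric and traceless, under the norm

$$\|\delta\|_*^2=\|\alpha\|_{L^2}^2+\|\beta\|_{H^{-1}}^2+\|\gamma\|_{H^{-2}}^2 .$$

In case 3 we also require $\alpha=0$ and $\beta=0$ on $O$. Put

$$F(\theta)=(K_\theta,m_\theta)\in\mathcal Y=L^2(\mathbb T\times S)\times L^2(\mathbb T).$$

We use $3n$ records. Let $\mathcal N_n\subset\mathbb H$ be a smallest $1/n$-net in $C^\ell$. The pilot estimator $\tilde\theta$ minimizes, over $\theta'\in\mathcal N_n$, the contrast

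$$\sum_{k=0}^{n-1}\Big[\|K_{\theta'}(Y_k,\cdot)\|_{L^2(S)}^2-2K_{\theta'}(Y_k,Z_{k+1})+\big(\varsigma_{k+1}-m_{\theta'}(Y_k)\big)^2\Big].\tag{2}$$

Consider a functional $\Phi(\theta)=\sum_j\int_{\mathbb T}\theta^j\cdot\phi^j$ with $\phi^j\in H^j$. Let $\psi=(\psi_1,\psi_2)\in\mathcal Y$ be the element of least norm such that

$$\langle\psi,F'(\tilde\theta)\delta\rangle=\Phi(\delta)\qquad\text{for all }\delta\in E.\tag{3}$$

It exists by Theorem 3. Define

$$V_k=\frac{\psi_1(Y_k,Z_{k+1})-\int_S(\psi_1K_{\tilde\theta})(Y_k,\cdot)\,dS+\psi_2(Y_k)\big(\varsigma_{k+1}-m_{\tilde\theta}(Y_k)\big)}{\pi_{\tilde\theta}(Y_k)},$$

where $\pi_\theta$ is the invariant density of $(Y_k)$ (Lemma 3), and set

$$\hat\Phi=\Phi(\tilde\theta)+\frac1n\sum_{k=2n}^{3n-1}V_k .\tag{4}$$

This average can be updated as a Robbins–Monro recursion.

To estimate $\theta^j$, apply (4) to its real Fourier coefficients with frequencies $|\xi|\le n^{1/(2s_j+2j+d)}$. Project the resulting trigonometric polynomial onto the $L^2$ ball of radius $M$, and call the result $\hat\theta^j$.

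## 3. Consistent Estimation

We begin with identification. The first theorem needs no periodicity, recurrence or growth assumption.

**Theorem 1.** *Assume Conditions 1 and 2. Then $K_\theta$ determines the road map on $\mathbb R^d$. Together with the moments $\mathbf E_x[\tau_1f(Z_1)]$, for all $x$ and all smooth $f$, it determines the generator.*

For a periodic road map $L$, consider the solutions of $Lu=0$ that are polynomials with periodic coefficients. Their jets $(\nabla u(x),\nabla^2u(x))$ lie in the hyperplane defined by the equation. Write $L\in\mathcal G$ if they span this hyperplane for a dense set of $x$.

**Theorem 2.** *Let $\theta_1,\theta_2$ be periodic and satisfy Condition 1. Suppose that $K_{\theta_1}=K_{\theta_2}$ and $m_{\theta_1}=m_{\theta_2}$. Then $\theta_1=\theta_2$ in each of the following cases.*

1. *Condition 2 holds.*
2. *$d=2$.*
3. *$L_1=L_2$ on a connected open set $O$ with $\operatorname{diam}O>\operatorname{diam}U$.*
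4. *$L_1\in\mathcal G$.*

*Moreover, let $L_0$ have constant coefficients and nonzero drift, and let $L$ be any periodic road map. Then $(1-t)L_0+tL\in\mathcal G$ for all but countably many $t\in[0,1]$.*

Case 4 places no further restriction on the competitor $\theta_2$. The next theorem describes the distance that the two moments induce on the parameters.

**Theorem 3.** *Assume Conditions 3 and 4. There is $C$ such that, for all $\theta,\theta'\in\mathbb H$ and $\delta\in E$,*

$$C^{-1}\|\delta\|_*\le\|F'(\theta)\delta\|_{\mathcal Y}\le C\|\delta\|_*,\tag{5}$$

$$C^{-1}\|\theta'-\theta\|_*\le\|F(\theta')-F(\theta)\|_{\mathcal Y}\le C\|\theta'-\theta\|_* .\tag{6}$$

**Theorem 4.** *(a) Assume Conditions 3 and 4. For every initial law and $j=0,1,2$,*

$$\sup_{\theta\in\mathbb H}\mathbf E^\theta\|\hat\theta^j-\theta^j\|_{L^2}^2\le C\,n^{-2s_j/(2s_j+2j+d)}.$$

*(b) Let $U$ be a ball centred at $0$, and let $X_0$ be uniform on the unit cube. Put $\theta_B=(I,0,1)$. Suppose that $\mathbb H$ contains every $\theta$ that is sufficiently close to $\theta_B$ in $H^{s_0}\times H^{s_1}\times H^{s_2}$ and equals $\theta_B$ outside some fixed cube of $\mathbb T$. Then*

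$$\inf_{\check\theta^j}\ \sup_{\theta\in\mathbb H}\mathbf E^\theta\|\check\theta^j-\theta^j\|_{L^2}^2\ge C^{-1}n^{-2s_j/(2s_j+2j+d)},$$

*where the infimum is over all estimators based on $(\tau_k,X_{\tau_k})_{k\le3n}$.*

Each rate depends only on the smoothness of the component being estimated. Part (b) allows use of the full joint law of times and places. For balls, therefore, the two moments in (1) lose nothing in rate.

## 4. Asymptotic Normality

Functionals that are continuous for $\|\cdot\|_*$ are estimated at the parametric rate.

**Theorem 5.** *Assume Conditions 3 and 4, and let $\theta\in\mathbb H$. For every initial law, $n^{1/2}(\hat\Phi-\Phi(\theta))$ converges in law to a centred normal variable with variance*

$$\int_{\mathbb T}\operatorname{Var}^\theta_x\big(\psi_1(x,Z_1)+\psi_2(x)\tau_1\big)\,\frac{dx}{\pi_\theta(x)},$$

*where $\psi$ is defined by (3) with $\theta$ in place of $\tilde\theta$.*

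## 5. Examples

### 5.1 Several interest rates with tick thresholds

Suppose a record is made whenever some coordinate $X^i$ has moved by $r_i$, so that $U=\prod_i(-r_i,r_i)$. The planes $N_p$ are the coordinate planes. Comparing diagonal entries shows that Condition 2 holds.

The proof of Theorem 1 recovers the coefficients at $y$ from windows that have $y$ on an edge. If $y$ is in the positive orthant, these windows can be chosen inside the orthant, by placing $y$ near their lowest vertex. Theorem 1 therefore also holds on the orthant. It identifies multifactor Cox–Ingersoll–Ross and CEV models among all models satisfying Condition 1 there.

### 5.2 Balls and truncated balls

Let $U=\{|z|<r,\ z_1<\rho\}$ with $0<\rho<r$. The planes $N_p$ are all the planes containing $e_1$, so Condition 2 holds. Condition 3 holds at $\pm re_2$. Thus Theorems 3, 4(a) and 5 hold on the whole of $\mathbb H(s,M)$, in every dimension and for every $r$.

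For the full ball and large $M$, Theorem 4 gives the minimax rates on $\mathbb H(s,M)$ when $d=2$. When $d\ge3$, it gives them on the subclass whose road map is the Laplacian in an arbitrarily thin tube around a coordinate axis. Again $r$ is arbitrary.

### 5.3 Dimension one

Let $W$ be a scalar Brownian motion, and let $\Psi$ be any smooth diffeomorphism with $\Psi(x+r)=\Psi(x)+r$. Started at any $x$, the processes $W$ and $\Psi(W)$ have the same joint law of exit time and place from $(x-r,x+r)$. So the assumption $d\ge2$ is necessary.

## 6. Conclusion

In two or more dimensions, exits from translates of a single window can determine a diffusion. The moments proposed in [18] then yield estimators whose rates are optimal for balls.

Several questions remain. For balls in dimension $d\ge3$, we have not excluded non-identifiable pairs that fall outside cases 3 and 4 of Theorem 2. The lower bound is proved only for balls, and we prove no rate for boxes. The smoothness threshold has not been optimized, and the search in (2) is not a practical algorithm.

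## A. Appendix. Proofs

Write $\phi^x(z)=\phi(x+z)$, and likewise for operators. Inverses on $U$ are taken with zero boundary data, $A^t$ is the formal transpose, and pairings are bilinear. We use standard elliptic theory [11] and unique continuation [2]. Since $U$ is convex, $L^x$ and its transpose are isomorphisms $H^2\cap H_0^1\to L^2$ and $H_0^1\to H^{-1}$. This follows from [14, Theorem 3.2.1.2], the maximum principle and the Fredholm alternative.

The Green function $g_x$ is defined by $\langle g_x,\phi\rangle=-((L^x)^{-1}\phi)(0)$. It is positive in $U$, and we extend it by zero. Put $T\phi(x)=\langle g_x,\phi^x\rangle$ and $Ph(x)=\mathbf E_xh(X_{\tau_1})$. Then

$$(L^x)^tg_x=K(x,\cdot)\,dS-\delta_0,\qquad TL=P-I,\qquad m=Tc.\tag{7}$$

If $L_i^xu_i=0$ in $U$ and $u_1=u_2$ on $S$, then

$$u_1(0)-u_2(0)=\langle g_{2,x},(L_1-L_2)^xu_1\rangle .\tag{8}$$

**Lemma 1.** *For periodic $L$, the operator $T$ is injective on polynomials with periodic $C^1$ coefficients.*

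*Proof.* Let $\phi$ be periodic with $T\phi=0$. Write $\phi=Lh+\bar\phi$, with $h$ periodic and $\bar\phi$ constant. Then $Ph-h+\bar\phi\,T1=0$. Evaluating at a maximum and at a minimum of $h$ gives $\bar\phi=0$.

The exit law has full support, so the set of maxima of $h$ is stable under addition of $S$. Since $d\ge2$, every point of $U$ is the midpoint of a chord, and so $S+S\supset2U$. Hence $h$ is constant and $\phi=0$.

In general, $T$ commutes with the differences $\phi\mapsto\phi(\cdot+e_i)-\phi$, which lower the degree. By induction these differences vanish, and $\phi$ is periodic. ∎

The next proposition treats the nonlinear problem and its linearization together.

**Proposition 1.** *Let $L_1,L_2$ be road maps, and let $g_x$ be the Green function of $L_2^x$. Let $D=\alpha:\nabla^2+\beta\cdot\nabla$ have real $C^3$ coefficients, with $\operatorname{tr}\alpha=0$. Suppose that either $D=L_1-L_2$ or $L_1=L_2$, and that*

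$$\langle g_x,D^xu\rangle=0\quad\text{for all }x\text{ and all }u\in H^2(U)\text{ with }L_1^xu=0 .\tag{9}$$

*Then $D=0$ under Condition 2. If all coefficients are periodic, then $D=0$ also when $d=2$, when $D$ vanishes on a set $O$ as in Theorem 2, and when $L_1\in\mathcal G$.*

*Proof.* **Step 1: an equation across the boundary.** Define a distribution supported in $\bar U$ by $\langle w_x,\phi\rangle=\langle g_x,D^x(L_1^x)^{-1}\phi\rangle$. For a test function $\varphi$ on $\mathbb R^d$, apply (9) to $\varphi-(L_1^x)^{-1}L_1^x\varphi$. This gives

$$(L_1^x)^tw_x=(D^x)^tg_x\qquad\text{in }\mathbb R^d.\tag{10}$$

Away from $0$, $g_x$ belongs to $H^1(\mathbb R^d)$. If $\phi$ vanishes in a fixed ball about $0$, interior regularity and one integration by parts give $|\langle w_x,\phi\rangle|\le C\|\phi\|_{H^{-1}(U)}$. So $w_x$ is also $H^1$ away from $0$. When $D=L_1-L_2$, the definition gives $w_x=g_x-g_{1,x}$.

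**Step 2: blow-up at an edge.** Fix $y\in\mathbb R^d$ and an edge point $p$, and take $x=y-p$. Choose linear coordinates in which the tangent cone of $U$ at $p$ is $\mathcal W=\{z_1,z_2>0\}$. Suppose that $D$ has order at most $k$ near $y$. Let $D_k(\partial)$ be its part of order $k$, and $a_i(\partial)$ the second order part of $L_i$, all frozen at $y$.

Let $Q(\epsilon)$ be the $L^2(B_1)$ norm of the pair $(g_x,\epsilon^{k-2}w_x)(p+\epsilon\,\cdot)$. A Harnack chain gives $Q(\epsilon)\ge\epsilon^C$ for $\epsilon\le\epsilon_0$. Hence $\epsilon^{-C-1}Q(\epsilon)\to\infty$, and there are $\epsilon_i\to0$ with

$$Q(R\epsilon_i)\le R^{C+1}Q(\epsilon_i)\qquad\text{for }1\le R\le\epsilon_0/\epsilon_i .$$

Divide the rescaled pairs by $Q(\epsilon_i)$. Caccioppoli's inequality, applied first to the Dirichlet problem for $g_x$ and then to (10), bounds them in $H^1_{\rm loc}$. A subsequence converges in $L^2_{\rm loc}$ to a nonzero pair $(h,W)$ in $H^1_{\rm loc}(\mathbb R^d)$. This pair has polynomial growth, is supported in $\bar{\mathcal W}$, and satisfies

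$$h\ge0,\qquad a_2(\partial)h=0\ \text{ in }\mathcal W,\qquad a_1(\partial)W=D_k(-\partial)h\ \text{ in }\mathbb R^d.\tag{11}$$

If $h=0$, then $W$ is analytic and vanishes on an open set, which is impossible. So $h\ne0$.

A positive harmonic function in a wedge that vanishes on the boundary is unique up to a factor [1]. Thus $h$ depends only on $(z_1,z_2)$, and is homogeneous of degree $\kappa=\pi/\vartheta$. Here $\vartheta\in(0,\pi)$ is given, in terms of the entries of $a_2$, by $\cos\vartheta=-a^{12}/\sqrt{a^{11}a^{22}}$. For $i\ge3$, (11) shows that $\partial_iW$ is analytic, hence zero. We may therefore work in two variables.

The distribution $a_2(\partial)h$ is a measure on the two half-axes, with densities that are positive multiples of $z_i^{\kappa-1}$. Taking Laplace transforms on $\operatorname{Re}\zeta_1,\operatorname{Re}\zeta_2>0$, we obtain

$$a_2(\zeta)\hat h(\zeta)=C_1\zeta_1^{-\kappa}+C_2\zeta_2^{-\kappa},\qquad a_1(\zeta)\hat W(\zeta)=D_k(-\zeta)\hat h(\zeta),\tag{12}$$

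with $C_1,C_2>0$. This region contains the zero

$$\zeta^*=\big(\sqrt{a^{22}}\,e^{-i\vartheta/2},\ \sqrt{a^{11}}\,e^{i\vartheta/2}\big)$$

of $a_2$. Evaluating the first identity, and its $\zeta_2$-derivative, at $\zeta^*$ gives

$$C_2/C_1=(a^{11}/a^{22})^{\kappa/2},\qquad \hat h(\zeta^*)\neq0 .\tag{13}$$

In particular, the measure $a_2(\partial)h$ determines the form $a_2$ on $N_p$ up to a factor.

**Step 3: Condition 2.** Suppose that $D=L_1-L_2$, and take $k=2$. The function $h-W$ is a limit of rescalings of $g_{1,x}$, so it is nonnegative. By (11), $a_1(\partial)(h-W)=a_2(\partial)h$. Thus $h-W$ is a positive $a_1$-harmonic function in $\mathcal W$ with the same boundary measure as $h$. It follows that $a_1(y)$ and $a_2(y)$ are proportional on every $N_p$. Condition 2 and the normalization of the trace give $a_1=a_2$.

We now have $a_1=a_2$ in both alternatives. By (12) and (13),

$$D_k(\zeta^*)=0 .\tag{14}$$

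The coefficients are real, so the same holds at $\overline{\zeta^*}$. For $k=2$, this says that $\alpha(y)$ is a multiple of $a_1(y)$ on every $N_p$. Condition 2, applied to $a_1$ and $a_1+t\alpha$ with $t$ small, gives $\alpha=0$ because $\alpha$ is traceless.

We may then take $k=1$, and (14) gives $\beta(y)\perp N_p$ for every $p$. Condition 2, applied to $a_1$ and $a_1+\beta\otimes\beta$, gives $\beta=0$.

**Step 4: the cases $L_1\in\mathcal G$ and $d=2$.** Let $u$ be a polynomial with periodic coefficients such that $L_1u=0$. By (9), $T_2Du=0$, and Lemma 1 gives $Du=0$. If $L_1\in\mathcal G$, then $D$ is a multiple of $L_1$ at a dense set of points. Since $\operatorname{tr}\alpha=0$, we get $D=0$.

Let $\mathcal P_N$ be the polynomials of degree at most $N$ with periodic coefficients. From $C^{2,1/2}$ to $C^{0,1/2}$ coefficients, $L_1$ acts on $\mathcal P_N$ triangularly, with $L_1$ on the diagonal. It is therefore Fredholm of index zero. Each top-degree coefficient of $L_1u$ has mean zero for the invariant measure of $L_1$. Hence

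$$\dim\ker L_1|_{\mathcal P_N}\ge\binom{N+d-1}{d-1}.\tag{15}$$

By unique continuation, the common solutions of $L_1u=Du=0$ on any ball form an infinite-dimensional space.

Let $d=2$, and suppose that $\alpha\neq0$ on a disc. The zeros of the form $a_1$ are two complex conjugate lines. A nonzero real traceless form shares neither of them. So the four cubics $\zeta_ia_1(\zeta)$, $\zeta_i\alpha(\zeta)$ span all cubic forms. Differentiating the two equations then expresses all third derivatives of $u$ linearly through lower ones. A common solution is thus determined by its 2-jet at one point, which is a contradiction.

If $\alpha\equiv0$ and $\beta\ne0$ on a disc, the forms $a_1(\zeta)$ and $\zeta_i\,\beta\cdot\zeta$ span all quadratic forms. The same contradiction follows.

**Step 5: $D$ vanishes on $O$.** Let $O'$ be any lattice translate of $O$. By (10), $(L_1^x)^tw_x=0$ on the connected set $O'-x$. This set is not contained in $\bar U$, so unique continuation gives $w_x=0$ on it.

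Let $u$ be periodic, with $L_1u$ supported in $O+\mathbb Z^d$. Then $T_2Du(x)=\langle w_x,(L_1u)^x\rangle=0$ for every $x$. By Lemma 1, $Du=0$.

Fix $y\in\mathbb T$ outside the image of $O$, and a nonzero bump function $\phi_0\ge0$ supported in that image. For each $\phi$ there is a unique constant $\bar\phi$ such that $L_1u=\phi-\bar\phi\phi_0$ has a periodic solution. Define a distribution on $\mathbb T$ by $\langle v,\phi\rangle=Du(y)$.

We have just shown that $v$ vanishes on the image of $O$. Also, $L_1^tv$ is the functional $u\mapsto Du(y)$. By unique continuation, $v$ is supported at $y$. Since $L_1^tv$ has order at most two, $v$ is a multiple of $\delta_y$. So $D$ is a multiple of $L_1$ at $y$, and therefore vanishes there. ∎

*Proof of Theorem 1.* If $K_{\theta_1}=K_{\theta_2}$, then (8) gives (9) with $D=L_1-L_2$. So $L_1=L_2$.

By the martingale property, $\mathbf E_x[\tau_1f(Z_1)]=\langle g_x,c^xu\rangle$, where $u$ is the $L^x$-harmonic extension of $f$. Equality of these moments is (9) for the multiplication operator $D=c_1-c_2$. Steps 1 and 2 apply with $k=0$, and (14) gives $c_1=c_2$. ∎

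*Proof of Theorem 2.* Proposition 1 gives $L_1=L_2$. Then $T(c_1-c_2)=0$, and Lemma 1 gives $c_1=c_2$.

For the last assertion, a Fourier expansion shows that $\ker L_0|_{\mathcal P_N}$ consists of ordinary polynomials. Since its drift is nonzero, $L_0$ maps polynomials of degree $\le N$ onto those of degree $\le N-1$. So equality holds in (15) for $L_0$.

The Taylor coefficients at $\xi=0$ of $e^{\xi\cdot x}$, along the ellipsoid $a_0(\xi,\xi)+b_0\cdot\xi=0$, are polynomial solutions. A linear form annihilating their jets at $x$ corresponds to a quadratic polynomial that vanishes on the ellipsoid. It is therefore a multiple of $L_0$. So for some $N$, the jet map $j_x$ sends $\ker L_0|_{\mathcal P_N}$ onto a hyperplane.

Put $L_t=(1-t)L_0+tL$. By analytic Fredholm theory, the kernel of $(L_t,j_x)$ on $\mathcal P_N$ has minimal dimension outside a finite subset of $[0,1]$. Outside that subset, (15) shows that the rank of $j_x$ on $\ker L_t$ is at least its rank at $t=0$. Now let $x$ run through a countable dense set. ∎

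*Proof of Theorem 3.* With $D=\alpha:\nabla^2+\beta\cdot\nabla$, Appendix B gives

$$F'(\theta)\delta=(\mathcal AD,\ T\gamma+\mathcal A'D),$$

and it bounds each of the three operators for $\|\cdot\|_*$. By Lemma 4, $\mathcal A$ is bounded below up to a compact term, and its kernel consists of $C^3$ operators. By Proposition 1, this kernel is trivial on the pairs $(\alpha,\beta)$ allowed in $E$. Hence $\|D\|_*\le C\|\mathcal AD\|$.

For smooth $\gamma$, write $\gamma=Lh+\bar\gamma$ with $\int h\pi_\theta=0$. Then $T\gamma=(P-I)h+\bar\gamma\,T1$. Integrating against $\pi_\theta$ gives $|\bar\gamma|\le C\|T\gamma\|_{L^2}$. Lemma 3 then gives $\|h\|_{L^2}\le C\|T\gamma\|_{L^2}$. Thus $\|\gamma\|_{H^{-2}}\le C\|T\gamma\|_{L^2}$, and (5) follows. The constant is uniform, because $F'$ is continuous on the compact set $\mathbb H$.

For $\delta=\theta'-\theta$, Taylor's formula and interpolation between $H^{-2}$ and the $H^{s_j}$ give

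$$\|F(\theta')-F(\theta)-F'(\theta)\delta\|\le C\|\delta\|_{C^\ell}^2,\qquad \|\delta\|_{C^\ell}\le C\|\delta\|_*^{3/4}.\tag{16}$$

This proves (6) when $\|\delta\|_*$ is small. The remaining pairs form a compact set, on which $F(\theta')\ne F(\theta)$ by Theorem 2. ∎

*Proof of Theorem 4(a).* We first bound the error of the pilot. Let $W_k(\theta')$ be the $k$th summand of (2) at $\theta'$, minus the same summand at the true $\theta$. Put

$$\delta K=K_{\theta'}-K_\theta,\qquad\delta m=m_{\theta'}-m_\theta,\qquad\rho(x)=\|\delta K(x,\cdot)\|_{L^2(S)}^2+\delta m(x)^2 .$$

With all functions evaluated at $Y_k$,

$$W_k(\theta')=\rho-2\Big(\delta K(\cdot,Z_{k+1})-\int_S\delta K\,K_\theta\Big)-2\,\delta m\,(\varsigma_{k+1}-m_\theta).$$

By Lemma 3 the densities are bounded, and the exit times have uniform exponential moments. Hence, for small $|t|$,

$$\mathbf E\big[e^{t(W_k-\rho(Y_k))}\mid\mathcal F_{\tau_k}\big]\le e^{Ct^2\rho(Y_k)}.$$

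For a small fixed $\eta>0$, this and the minorization in Lemma 3 give, respectively,

$$\mathbf E\,e^{-\eta\sum W_k+\frac\eta2\sum\rho(Y_k)}\le1,\qquad \mathbf E\,e^{-\frac\eta2\sum\rho(Y_k)}\le Ce^{-n\int\rho/C}.$$

At the net point $\theta^\circ$ nearest to $\theta$ we have $\rho\le Cn^{-2}$, so $\mathbf Ee^{\frac\eta2\sum W_k(\theta^\circ)}\le C$. Two applications of the Cauchy–Schwarz inequality, together with (6), yield

$$\mathbf P(\tilde\theta=\theta')\le\mathbf E\,e^{\frac\eta4\sum(W_k(\theta^\circ)-W_k(\theta'))}\le Ce^{-n\|\theta'-\theta\|_*^2/C}.$$

The entropy bound for Sobolev balls gives $\log|\mathcal N_n|\le Cn^{1/10}$. So $\|\tilde\theta-\theta\|_*\le n^{-2/5}$ outside an event of probability $Ce^{-n^{1/5}/C}$. By (16),

$$\mathbf E\|\tilde\theta-\theta\|_{C^\ell}^4\le Cn^{-6/5}.\tag{17}$$

Given the first $n$ steps, the law of the last $n$ steps is within $Ce^{-n/C}$ of the stationary law in total variation. The loss is bounded. We may therefore suppose that the last block is stationary and independent of $\tilde\theta$.

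Let $\|\Phi\|$ be the norm of $\Phi$ on $E$. By (5), $\|\psi\|\le C\|\Phi\|$. By (3), (16) and Lemma 3,

$$\mathbf E[V_k\mid\tilde\theta]=\Big\langle\psi,\frac{\pi_\theta}{\pi_{\tilde\theta}}\big(F(\theta)-F(\tilde\theta)\big)\Big\rangle=\Phi(\theta-\tilde\theta)+O\big(\|\Phi\|\,\|\theta-\tilde\theta\|_{C^\ell}^2\big).\tag{18}$$

The $L^2$ mixing in Lemma 3 gives

$$\operatorname{Var}\Big(\frac1n\sum V_k\ \Big|\ \tilde\theta\Big)\le\frac Cn\,\mathbf E[V_k^2\mid\tilde\theta]\le\frac Cn\|\Phi\|^2.\tag{19}$$

Thus $\mathbf E|\hat\Phi-\Phi(\theta)|^2\le C\|\Phi\|^2/n$. For a Fourier coefficient of $\theta^j$ at frequency $\xi$, we have $\|\Phi\|\le C(1+|\xi|)^j$. Truncation at $|\xi|\le N$ therefore has risk at most $C(N^{2j+d}/n+N^{-2s_j})$, and our choice of $N$ gives the result. ∎

*Proof of Theorem 4(b).* Fix $0\ne\varphi\in C_c^\infty((0,1)^d)$. Let $v$ be $\operatorname{diag}(1,-1,0,\dots,0)$, $e_1$ or $1$, according as $j=0,1,2$. Perturb the $j$th component of $\theta_B$ by

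$$\epsilon N^{-s_j}\,v\sum_i\iota_i\,(\Delta\varphi)(Nx-i),\qquad\iota_i\in\{0,1\},$$

where $i$ runs over the order $N^d$ cells inside the given cube. This perturbation has $H^{s_j}$ norm at most $C\epsilon$, and $H^{-j}$ norm at most $C\epsilon N^{-s_j-j}$. For small $\epsilon$, the resulting parameters lie in $\mathbb H$.

By Lemma 3, the density of every $Y_k$ is at most $C\pi_\theta\le C'$. The chain rule and Lemma 5 then bound the Kullback–Leibler divergence of the sample from its law under $\theta_B$ by $Cn\epsilon^2N^{-2s_j-2j}$.

The Varshamov–Gilbert bound provides $e^{N^d/C}$ of these parameters at mutual $L^2$ distance at least $\epsilon N^{-s_j}/C$. Take $N\asymp n^{1/(2s_j+2j+d)}$ and $\epsilon$ small, and apply Fano's method [25, Theorem 2.5]. ∎

*Proof of Theorem 5.* Make the same reduction to an independent stationary block. By (17) and (18), the conditional bias is $o_P(n^{-1/2})$.

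Let $V_k^\theta$ be defined with $\theta$ in place of $\tilde\theta$. The quantities $F$, $F'$ and $\pi$ are continuous in the parameter, and by (5) so is $\psi$. Hence $\mathbf E[(V_k-V_k^\theta)^2\mid\tilde\theta]\to0$ in probability. The first inequality in (19), applied to this difference, gives

$$n^{1/2}(\hat\Phi-\Phi(\theta))=n^{-1/2}\sum V_k^\theta+o_P(1).$$

The $V_k^\theta$ are stationary, ergodic, square integrable martingale differences, so [7] applies. ∎

## B. Appendix

This appendix studies how the exit law depends on the coefficients.

Fix a large integer $\ell_0(d)$, and take $\ell-\ell_0$ large as well. Consider a second order operator $A$ on $\bar U$, with complex coefficients and possibly a zero order term. Call it *$\Lambda$-admissible*, where $\Lambda\ge2$, if the following hold.

- Its coefficients have $C^{\ell_0}$ norm at most $\Lambda$.
- Its leading matrix has real part at least $\Lambda^{-1}I$.
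- The inverses of $A$ and $A^t$ have norm at most $\Lambda$, both as maps $L^2\to H^2\cap H^1_0$ and as maps $H^{-1}\to H^1_0$.

By compactness, the operators $L^x$ with $\theta\in\mathbb H(s,M)$ are uniformly admissible. Put $e_\xi(z)=e^{i\xi\cdot z}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

**Lemma 2.** *Let $A_1,A_2$ be $\Lambda$-admissible, and let $\langle g,\phi\rangle=-(A_2^{-1}\phi)(0)$. If $u\in H^2(U)$, $A_1u=0$ and $f=u|_S$, then $|u(0)|\le C\|f\|_{L^2(S)}$ and*

$$|\langle g,e_\xi\partial^Ju\rangle|\le C\langle\xi\rangle^{|J|-2}\|f\|_{L^2(S)},\qquad|J|\le2.\tag{20}$$

*For $|J|=1,2$, the same bound holds for $u=A_1^{-1}\phi$, with $\|\phi\|_{C^{\ell_0}}$ in place of $\|f\|$. The constants grow at most polynomially in $\Lambda$.*

*Proof.* For $v\in H^2\cap H_0^1$, Green's formula reads

$$\int_Uu\,A_1^tv=\int_Sf\,\nu\cdot a_1\nabla v,\tag{21}$$

where $\nu$ is the outer normal. The trace inequality $\|\nabla v\|_{L^2(S)}^2\le C\|v\|_{H^1}\|v\|_{H^2}$ then gives

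$$\Big|\int u\phi\Big|\le C\|f\|\,\|\phi\|_{H^{-1}}^{1/2}\|\phi\|_{L^2}^{1/2}.$$

Let $U_\epsilon$ be the boundary strip of width $3\epsilon$. Take $\phi=\bar u$ and $\phi=\bar u1_{U_\epsilon}$, and use Hardy's inequality for the latter. We obtain

$$\|u\|_{L^2(U)}\le C\|f\|,\qquad\|u\|_{L^2(U_\epsilon)}\le C\epsilon^{1/2}\|f\|.\tag{22}$$

Interior regularity now bounds $u$ and its derivatives near $0$.

Let $|\xi|\ge1$, $\epsilon=1/|\xi|$ and $q=a_1(\xi,\xi)$. We claim that

$$\Big|\int u\,e_\xi h\Big|\le C\epsilon\|f\|\,\|h\|_{H^1(U)}.\tag{23}$$

Extend $h$ to $\mathbb R^d$, and let $h_\epsilon$ be its mollification at scale $\epsilon$. Let $\eta\in C_c^\infty(U)$ equal one outside $U_\epsilon$, with $|\nabla^i\eta|\le C\epsilon^{-i}$. For $v=e_\xi\eta h_\epsilon/q$, the right side of (21) vanishes, and

$$|A_1^tv+e_\xi h_\epsilon|\le C1_{U_\epsilon}|h_\epsilon|+C\epsilon\big(|h_\epsilon|+|\nabla h_\epsilon|+\epsilon|\nabla^2h_\epsilon|\big).$$

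The first term on the right has $L^2$ norm at most $C\epsilon^{1/2}\|h\|_{H^1}$. The second term and $h-h_\epsilon$ have $L^2$ norm at most $C\epsilon\|h\|_{H^1}$. Thus (22) proves (23).

Let $\chi\in C_c^\infty(U)$ equal one near $0$, and put $G=(1-\chi)g$. Duality and interior regularity give $G\in H_0^1$ for every such $\chi$. Then $A_2^tG\in L^2$, so $G\in H^2$.

For $v=e_\xi G/q$ we have

$$A_1^tv=e_\xi(-G+\epsilon h_1+\epsilon^2h_2),\qquad\|h_1\|_{H^1}+\|h_2\|_{L^2}\le C,$$

and $\|\nabla v\|_{L^2(S)}\le C\epsilon^2$. By (21)–(23), $|\int ue_\xi G|\le C\epsilon^2\|f\|$. Next,

$$\int e_\xi G\,\partial_iu=-\int u\,\partial_i(e_\xi G),\qquad \int e_\xi G\,\partial_i\partial_ju=\int u\,\partial_i\partial_j(e_\xi G)-\int_Sf\nu_je_\xi\partial_iG .$$

Expanding the derivatives and using the preceding bounds proves (20) with $G$ in place of $g$. For $|\xi|<1$, these identities and (22) suffice. For $u=A_1^{-1}\phi$, use instead that $G\nabla^2u\in L^1$ and $G\nabla u\in W_0^{1,1}$.

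It remains to bound $(A_2^{-1}(e_\xi\phi_1))(0)$, where $\phi_1=\chi\partial^Ju$. Start from the approximate solution $-e_\xi\phi_1/a_2(\xi,\xi)$, and correct the error in the same way. Each step gains a factor $\epsilon$ and keeps the support. After $d+2$ steps,

$$e_\xi\phi_1=A_2(e_\xi\phi_2)+R,\qquad \|\phi_2\|_\infty+\|R\|_{H^d}\le C\epsilon^2\|\phi_1\|_{C^{3d+4}}.$$

Interior regularity finishes the proof. ∎

Now let the coefficients be periodic, and apply Lemma 2 to $A_1^x,A_2^x$. The functional in (20) is represented by an element $\sigma_J(x,\xi)\in L^2(S)$.

All quantities in the lemma are holomorphic in the coefficients. Admissibility, with $2\Lambda$ in place of $\Lambda$, survives complex perturbations of size $(C\Lambda)^{-1}$. By Cauchy's estimates, the same bounds hold for derivatives in the coefficients. They therefore hold for $x$-derivatives up to order $\ell-\ell_0$, with constants polynomial in $\Lambda$ and in the $C^\ell$ norms.

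For $D=\sum_{|J|\le2}p_J\partial^J$, define

$$\mathcal AD(x)=\sum_J\sum_{\xi\in2\pi\mathbb Z^d}\hat p_J(\xi)\,e^{i\xi\cdot x}\sigma_J(x,\xi).$$

For regular $D$ this means that $\int_S\mathcal AD(x)f=\langle g_x,D^xu\rangle$. Expand $\sigma_J$ in a Fourier series in $x$. Its $\eta$th coefficient has norm $O(\langle\eta\rangle^{-d-1}\langle\xi\rangle^{|J|-2})$. Parseval's identity for each $\eta$ gives

$$\|\mathcal AD\|_{L^2(\mathbb T\times S)}\le C\|D\|_*,\qquad\|D\|_*^2=\sum_J\|p_J\|^2_{H^{|J|-2}} .\tag{24}$$

Take $A_1=A_2=L$. The same argument with $u=1$ bounds $T:H^{-2}\to L^2$. The last part of Lemma 2 bounds

$$\mathcal A'D(x)=-\langle g_x,D^x(L^x)^{-1}c^x\rangle$$

in $L^2$, for $D$ without zero order term.

We also conclude that $F$ is smooth from $C^\ell$ to $C(\mathbb T;L^2(S)\times\mathbb R)$. Differentiating the Dirichlet problems gives the formula for $F'$ used in Appendix A. As an operator on $E$, $F'(\theta)$ is Lipschitz in $\theta\in C^\ell$.

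Under Condition 3, let $\Gamma\subset S$ be the union of small neighbourhoods of the two given points.

**Lemma 3.** *Assume Condition 3. Uniformly on $\mathbb H(s,M)$, we have $K\le C$, and $\tau_1$ has an exponential moment. For some $N$, $P^N(x,dy)\ge C^{-1}dy$ on $\mathbb T$. The invariant density satisfies*

$$C^{-1}\le\pi_\theta\le C,\qquad\|\pi_\theta-\pi_{\theta'}\|_\infty\le C\|\theta-\theta'\|_{C^\ell}.$$

*The chain mixes exponentially fast, in total variation and in $L^2(\pi_\theta)$.*

*Proof.* Exterior ball barriers give $g_x\le C\operatorname{dist}(\cdot,S)$ near $S$. Testing (7) against bump functions then gives $K\le C$. The mean exit time is bounded uniformly over starting points in the window, which gives the exponential moment.

Hopf's lemma gives $K\ge C^{-1}$ on $\Gamma$. The map $(\omega,\omega')\mapsto\omega+\omega'$ is a submersion wherever the two normals differ. So the law of $Z_1+Z_2$ dominates a multiple of Lebesgue measure on a fixed ball. Iterating gives the minorization. Mixing in total variation and the lower bound on $\pi_\theta$ follow.

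The transition operator of $\theta^h=\theta(h+\cdot)$ is $C^{d+2}$ in $(\theta,h)$, in the operator norm on measures. By mixing, $I-P^*$ is invertible on measures of mass zero. Hence the invariant measure $\pi_\theta(h+\cdot)$ has the same regularity in total variation. Its spatial derivatives of order at most $d+1$ are thus finite measures, Lipschitz in $\theta$. Summing the Fourier series gives the two remaining bounds on $\pi_\theta$.

Finally, $P^N(x,\cdot)\ge C^{-1}\pi_\theta$. So $P^N$ is a strict contraction on centred functions in $L^2(\pi_\theta)$. ∎

**Lemma 4.** *Assume Condition 3, and let $A_1=A_2=L$. For $D=\alpha:\nabla^2+\beta\cdot\nabla$ with $\operatorname{tr}\alpha=0$ and $\|D\|_*<\infty$,*

$$\|D\|_*\le C\|\mathcal AD\|+C\big(\|\alpha\|_{H^{-1}}+\|\beta\|_{H^{-2}}\big).\tag{25}$$

*If $\mathcal AD=0$, then $D$ has $C^3$ coefficients.*

*Proof.* **Step 1: the high frequency limit.** For constant complex $(\alpha,\beta)$, let $\sigma(x,\xi)(\alpha,\beta)\in L^2(S)$ represent

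$$f\mapsto\big\langle g_x,e_\xi(\alpha:\nabla^2u+\langle\xi\rangle\beta\cdot\nabla u)\big\rangle .$$

By Lemma 2, $\sigma$ is bounded. Let $|\xi|\to\infty$ with $\xi/|\xi|\to\vartheta$. For $\omega\in\Gamma$ with $\nu\ne\pm\vartheta$, put $a=a(x+\omega)$, and define $\mu$ and $\zeta$ by

$$\zeta=\mu\nu-i\vartheta,\qquad a(\zeta,\zeta)=0,\qquad\operatorname{Re}\mu>0 .$$

Note that $|\mu|^2=a(\vartheta,\vartheta)/a(\nu,\nu)$. We claim that, weakly in $L^2(\Gamma)$,

$$e^{-i\xi\cdot\omega}\sigma(x,\xi)(\alpha,\beta)\ \rightharpoonup\ \frac{K(x,\omega)}{a(\nu,\nu)\,\mu^2}\,\big(\alpha(\zeta,\zeta)+\beta\cdot\zeta\big).\tag{26}$$

It suffices to test with $\varphi\in C_c^\infty(\Gamma)$ vanishing near the points, at most two, where $\nu=\pm\vartheta$. So take $f=\varphi e_{-\xi}$. In coordinates $z=\omega-t\nu(\omega)$, put

$$u_0=e^{-i\xi\cdot z-|\xi|\mu t}\sum_{k=0}^2|\xi|^{-k}\varphi_k(\omega,|\xi|t),\qquad\varphi_0=\varphi,$$

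cut off to small $t$, with $\mu$ and $\zeta$ computed from $\xi/|\xi|$.

Expanding $L^xu_0$ in powers of $|\xi|$ gives equations $a(\nu,\nu)\varphi_k''-2a(\nu,\zeta)\varphi_k'=r_k$. Here $r_k$ is a polynomial in $|\xi|t$ determined by the earlier terms. Since $a(\nu,\zeta)\ne0$, there are polynomial solutions vanishing at $0$. With these, $L^xu_0=O(|\xi|^{-1}e^{-|\xi|t/C})$.

The exact solution therefore differs from $u_0$ by $O(|\xi|^{-3/2})$, both in $H^2(U)$ and in $C^2$ near $0$. This error contributes $O(|\xi|^{-1/2})$. By (7), $g_x=tK/a(\nu,\nu)+O(t^2)$ near $\Gamma$. Since $|\xi|^2\int_0^\infty te^{-|\xi|\mu t}dt=\mu^{-2}$, we obtain (26).

**Step 2: the limit is injective.** Hold $y=x+\omega$ and $\vartheta$ fixed, and suppose that the right side of (26) vanishes for all $\omega\in\Gamma$. Use $a(y)$ as the inner product. After rescaling $\zeta$ and $\beta$, we may take $\vartheta$ and $\nu$ of unit length. Write $\nu=\cos\psi\,\vartheta+\sin\psi\,e$, with $0<\psi<\pi$ and a unit vector $e\perp\vartheta$. Then

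$$\mu=ie^{-i\psi},\qquad\zeta=e^{-i\psi}\sin\psi\,(\vartheta+ie).$$

Varying $\psi$ separates the quadratic term from the linear term. So $\alpha(\vartheta+ie,\vartheta+ie)=0$ and $\beta\cdot(\vartheta+ie)=0$. By Condition 3, this holds on a nonempty open set of $e$ that is invariant under $e\mapsto-e$. Comparing $e$ with $-e$ gives

$$\alpha(\vartheta,e)=0,\qquad\alpha(e,e)=\alpha(\vartheta,\vartheta)|e|^2,\qquad\beta\cdot\vartheta=\beta\cdot e=0 .$$

These identities extend to all $e\perp\vartheta$. Hence $\beta=0$, and $\alpha$ is a multiple of $a(y)$. Being traceless, $\alpha$ vanishes.

**Step 3: a left inverse modulo compact operators.** For $\varphi\in C_c^\infty(\Gamma)$, put

$$\mathcal B_\varphi D(y)=\int_\Gamma\mathcal AD(y-\omega,\omega)\,\varphi(\omega)\,dS .$$

Then $\|\mathcal B_\varphi D\|_{L^2}\le C\|\mathcal AD\|$. As an operator on $(\alpha,(1-\Delta)^{-1/2}\beta)\in L^2$, it has a symbol $\sum_\eta e^{i\eta\cdot y}r_\eta(\xi)$ with $|r_\eta|\le C\langle\eta\rangle^{-d-1}$.

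By (26) and dominated convergence, $r_\eta(\xi)-r^0_\eta(\xi/|\xi|)\to0$ for continuous functions $r_\eta^0$. Replacing $r_\eta$ by $r_\eta^0$ changes the operator by a compact one. The new symbol is the integral against $\varphi$ of the right side of (26), taken at $x=y-\omega$.

By Step 2 and compactness, finitely many $\varphi$ give a matrix symbol $r^0(y,\vartheta)$ that is injective everywhere. Symbols with $\sum_\eta\|r^0_\eta\|_\infty<\infty$ form an inverse-closed algebra, by Wiener's lemma. Their operators multiply like the symbols modulo compact operators, because

$$r^0_{\eta'}\Big(\frac{\xi+\eta}{|\xi+\eta|}\Big)-r^0_{\eta'}\Big(\frac{\xi}{|\xi|}\Big)\to0\qquad\text{as }|\xi|\to\infty.$$

So the symbol $(r^{0*}r^0)^{-1}r^{0*}$ gives a left inverse modulo compact operators. Ehrling's inequality yields (25).

**Step 4: regularity.** The commutator of $\mathcal A$ with $\partial_{x_i}$ has symbol $\partial_{x_i}\sigma$, up to sign, and so satisfies (24). The same holds uniformly for difference quotients, and for iterated commutators. If $\mathcal AD=0$, apply (25) to difference quotients of $D$, and then of its derivatives. Each application gains one Sobolev derivative, and $d+5$ applications give $D\in C^3$. ∎

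## C. Appendix

This appendix bounds the information in one complete record. Let $U=B(0,r)$, and let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $U$.

Under $\theta_B$, the variable $Z_1$ is uniform on $S$ and independent of $\tau_1$. By the estimates for Bessel exit times in [23], their joint density $p_B(t)$ satisfies

$$p_B(t)\ge C^{-1}\exp\Big(-\frac{r^2}{4t}-\lambda_1t\Big),\qquad t>0.\tag{27}$$

**Lemma 5.** *If $\|\theta-\theta_B\|_{C^\ell}$ is small enough, then for almost every $x$ the pair $(\tau_1,Z_1)$ has a density $p_\theta(x,t,\omega)$ under $\mathbf P_x^\theta$, and*

$$\int_{\mathbb T}\int_0^\infty\!\!\int_S\frac{(p_\theta-p_B)^2}{p_B}\,dS\,dt\,dx\le C\|\theta-\theta_B\|_*^2 .$$

*Proof.* Put $\varepsilon=\|\theta-\theta_B\|_*$, $A_1=L^x-\lambda c^x$, $A_2=\Delta-\lambda$ and $\lambda=k^2$.

If $\operatorname{Re}k\ge1$, then for $v\in H_0^1$,

$$-\operatorname{Re}\int\bar k\,\bar v\,A_iv\ge\tfrac12\big(\|\nabla v\|^2+|k|^2\|v\|^2\big),$$

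because the first order terms are small. So both operators are admissible, with $\Lambda$ polynomial in $|\lambda|$. They are also admissible on the rest of the half-plane $\operatorname{Re}\lambda\ge-\frac34\lambda_1$. Indeed, that part is bounded and stays away from the spectrum of $\Delta$.

Let $R(\lambda)=\mathcal A(A_1-A_2)\in L^2(\mathbb T\times S)$. It is holomorphic, and (24) gives

$$\|R(\lambda)\|\le C\varepsilon(1+|\lambda|)^{C}.$$

Identity (8) holds equally for $A_1,A_2$. By the Feynman–Kac formula, for $\operatorname{Re}\lambda\ge0$ the function $R(\lambda)$ is therefore the Laplace transform in time of the difference of the two joint laws.

Choose finitely many unit vectors $e$ such that every $\omega\in S$ has $e\cdot\omega\ge0.99r$ for one of them. For real $k\ge1$, the processes $\exp(0.95\,k\,e\cdot(X_t-x)-k^2t)$ are supermartingales under both laws. Hence $\mathbf E_xe^{-k^2\tau_1}\le Ce^{-0.9rk}$.

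For bounded $f$ on $\mathbb T\times S$, consider $e^{0.9rk}k^{-2C}\langle R(k^2),f\rangle$ on $\operatorname{Re}k\ge1$. It has exponential type and is bounded on the real ray. On the line $\operatorname{Re}k=1$, it is at most $C\varepsilon\|f\|_{L^2}$. The Phragmén–Lindelöf theorem, applied in each quadrant and then in the half-plane, gives

$$\|R(k^2)\|\le C\varepsilon|k|^{2C}e^{-0.9r\operatorname{Re}k}.$$

Thus $R$ is integrable on vertical lines, and Laplace inversion provides the density. On $\operatorname{Re}\lambda=\sigma\ge0$ we have $\operatorname{Re}k\ge\max(\sqrt\sigma,|k|/2)$. Inversion along this line gives

$$\|p_\theta(\cdot,t,\cdot)-p_B(t)\|_{L^2(\mathbb T\times S)}\le C\varepsilon\,e^{\sigma t-0.8r\sqrt\sigma}.$$

With $\sigma=(0.4r/t)^2$, the bound is $C\varepsilon e^{-0.16r^2/t}$. Inversion along $\operatorname{Re}\lambda=-\frac34\lambda_1$ gives instead $C\varepsilon e^{-3\lambda_1t/4}$. Use the first bound for $t\le1$ and the second for $t>1$. Since $0.32>\frac14$ and $\frac32>1$, their squares are integrable against $1/p_B$ by (27). ∎
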